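# Rollout Error of Autoregressive Models with Power-Law Memory: A Sharp Threshold at Exponent 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the memory of an autoregressive model must decay to prevent next-token errors from compounding. Suppose that a token at lag $j$ changes the next-token log-probabilities by at most $Aj^{-\alpha}$. For every $\alpha>3/2$ and every amplitude $A$, we prove that the Hamming transport distance between generated and true sequences is at most a constant times the total teacher-forced error. The constant does not depend on the horizon, the vocabulary or the data source. Earlier bounds of this kind need either a small amplitude or $\alpha>2$. The exponent is optimal: for every $\alpha<3/2$, we construct a binary model that amplifies errors by a factor proportional to the horizon. The upper bound combines a block coupling with a Volterra comparison argument. It also gives the optimal rate of prompt forgetting, Gaussian concentration and improved bounds for sliding-window generation.

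## 1 Introduction

An autoregressive model $p$ over a finite vocabulary $\mathcal X$ generates a sequence by
$$X_t\sim p_t(\cdot\mid X_1,\dots,X_{t-1}),\qquad t\ge1 .$$
It is fitted to a source $q$, which generates a sequence $Y$ in the same way. Training controls the *teacher-forced errors*
$$\varepsilon_t=\mathbb E\,\mathrm{TV}\big(p_t(\cdot\mid Y_{<t}),\,q_t(\cdot\mid Y_{<t})\big),$$
in which the context comes from the source. During generation, the model reads its own output instead. We measure the resulting *rollout error* by
$$W_T(p,q)=\min_{\text{couplings of }X,Y}\ \sum_{t=1}^T\mathbb P(X_t\ne Y_t).$$
Equivalently, $W_T$ is the largest error in the mean of a score that changes by at most one when a token is replaced. The *amplification factor* of the model is
$$\Lambda_T(p)=\sup_q\frac{W_T(p,q)}{\varepsilon_1+\dots+\varepsilon_T},$$
where $q$ ranges over all sources for which the denominator is positive.

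One always has $\Lambda_T\le T$. If $\Lambda_T$ is bounded, a small training error per token gives a small rollout error per token at every length. If it grows linearly, a few early mistakes can corrupt a constant fraction of the output. We study this alternative for models with unbounded but fading memory.

**Definition 1.1.** A model $p$ has *influence profile* $a=(a_j)_{j\ge1}$ if its conditional probabilities are positive and, for all $t$, $z\in\mathcal X$ and $x,y\in\mathcal X^{t-1}$,
$$\big|\log p_t(z\mid x)-\log p_t(z\mid y)\big|\le\sum_{i<t}a_{t-i}\,\mathbf 1\{x_i\ne y_i\}.$$
The kernels $p_t$ may depend on the position $t$.

Transformers with a logarithmic distance bias have profiles $Aj^{-\alpha}$ (Section 5.1). The exponent is set by the bias. The amplitude depends on the depth and the weights, and there is no reason for it to be small. This leads to the problem we address.

> For which exponents $\alpha$ does a profile $Aj^{-\alpha}$, with arbitrary amplitude, force $\sup_T\Lambda_T<\infty$?

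Known criteria give a positive answer for $\alpha>2$ and leave the range $1<\alpha\le2$ undecided.

### 1.1 Main contributions

The critical exponent is $3/2$, and there the worst-case amplification jumps from constant to linear.

**Theorem 1.2 (Informal main result).** *Consider models with influence profile $Aj^{-\alpha}$.*

1. *If $\alpha>3/2$, every such model can be coupled with every source so that*
$$\mathbb P(X_t\ne Y_t)\le C(A,\alpha)\sum_{s\le t}(1+t-s)^{-\alpha}\varepsilon_s .$$
*In particular, $\Lambda_T=O(1)$.*
2. *If $\alpha<3/2$ and $A$ is large enough, some binary model has $\Lambda_T=\Theta(T)$.*

The two parts are Theorems 3.2 and 4.1. The first also holds at $\alpha=3/2$ when $\limsup_j j^{3/2}a_j<1/64$.

For $\alpha>3/2$ we derive three consequences. A prompt is forgotten at the optimal rate $t^{1-\alpha}$. Generated sequences satisfy a bounded-differences inequality. A window of $L$ tokens, padded with one sample from the model, has rollout error $O(L^{1/2-\alpha})$ per token, whereas arbitrary padding can cost order $L^{1-\alpha}$.

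### 1.2 Related works

**Compounding error.** Ross and Bagnell [19] showed that imitation errors can be amplified by a factor of order $T$. The factor becomes a constant if a single action has a bounded effect on the future cost [20]. This recoverability condition also appears in the analysis of log-loss training [11]. It is a hypothesis in those works, and our task is to decide when fading memory implies it. Short contexts have been analyzed for contractive recurrent networks [18] and for prediction risk [21, 22]. In those settings the predictor reads externally supplied data.

**Chains with unbounded memory.** Horizon-free coupling and concentration bounds are known under two conditions. The first is a Dobrushin condition, which requires $\sum_j a_j$ to be small [6, 10]. The second is summable variation, which here means $\sum_j ja_j<\infty$ [5, 6]. Under the second, window-$L$ approximations have error $O(L^{1-\alpha})$ [5]. The closest earlier work is that of Chazottes, Gallo and Takahashi [6], who treat both conditions and show that neither can be relaxed on its own terms.

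For $\alpha>3/2$ and translation-invariant kernels, Johansson and Öberg [14] proved uniqueness of the stationary law. Block couplings have since given the Bernoulli property, borderline uniqueness criteria and polynomial mixing rates [2, 12, 15]. We use their device of maximally coupling whole blocks. Those results are stated in terms of the total influence of the remote past, and they do not give a bound linear in the one-step error.

**Phase transitions.** Chains with several stationary laws were constructed in [3, 4, 13], and the example in [3] shows that the variation criterion of [14] has the optimal exponent. It takes hard majorities over long blocks, in which one remote token can be decisive. A summable power-law profile rules out such a rule. Our construction uses majority restoration [23] in a position-dependent hierarchy, an idea that goes back to Cirel'son [8].

**Volterra comparison.** Appleby and Reynolds [1] used weighted supremum norms to transfer the decay of a subexponential kernel to the solution of a Volterra equation. Lang and Lu [17] combined this technique with a coupling to bound trajectory errors in generalized Langevin equations, assuming that friction dominates memory. Section 2 uses a discrete form of this comparison. We obtain the smallness it needs from a condition at one finite scale, in the spirit of Dobrushin and Shlosman [9].

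**Positioning.** We know of no previous horizon-free linear bound for arbitrary amplitude and $3/2<\alpha\le2$, and of no previous counterexample with a power-law profile of exponent $\alpha>1$. The upper bound rests on charging each coupling failure to the earlier failures that caused it. The lower bound rests on an amplifier in which every single token has small influence.

**Notations.** For a function $f$ of finitely many tokens, $\delta_i(f)$ is the largest change caused by replacing token $i$. The symbol $\lesssim$ hides constants that depend only on the profile. We put $h(k)=(1+k)^{-\alpha}$ for $k\ge0$. For $\alpha>1$, splitting a convolution at its midpoint gives
$$(h*h)(k)=\sum_{j=0}^kh(j)h(k-j)\le2^{\alpha+1}\|h\|_1\,h(k).\tag{1.1}$$

**Outline.** Section 2 reduces the problem to an estimate at a single finite horizon. Section 3 proves that estimate and derives the error bounds. Section 4 constructs the counterexample, and Section 5 gives examples.

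## 2 Preliminaries on value functions and Volterra inequalities

Fix a model $p$ and a function $f$ of the first $T$ tokens. For $x\in\mathcal X^s$, let $V_s(x)$ be the mean of $f$ when the prefix $x$ is continued by $p$. Set
$$v_s=\delta_s(V_s).$$
This is the full effect of token $s$ on the score, including its effect through later tokens. It vanishes for $s>T$.

Next, take two prefixes of length $s$ that differ only in their last token. Couple their continuations so as to minimize the expected number of disagreements in positions $s,\dots,s+N-1$. Let $K_N\le N$ be the supremum of this minimum over all $s$ and all such pairs.

**Theorem 2.1 (Finite-horizon criterion).** *Let $p$ have a profile $a_j\le Aj^{-\alpha}$ with $\alpha>1$, and put $\rho_N=\sum_{j\ge1}j^{-\alpha}\min(1,j/N)$. Suppose that, for some $N$,*
$$4^{\alpha+1}A\,\rho_NK_N\le1.\tag{2.1}$$
*Then, for every $T$, $f$ and $s$,*
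$$v_s\le(2N)^{\alpha+1}\sum_{u\ge s}h(u-s)\,\delta_u(f).\tag{2.2}$$

We first collect three standard lemmas and then prove the theorem.

### 2.1 Value functions and couplings

The first lemma is a form of the performance difference identity [16].

**Lemma 2.2.** *For every source $q$,*
$$|\mathbb Ef(Y)-\mathbb Ef(X)|\le\sum_t\varepsilon_tv_t.\tag{2.3}$$
*If $p$ has profile $a$ and $x,y\in\mathcal X^s$ differ exactly on the set $D$, then*
$$|V_s(x)-V_s(y)|\le\sum_{i\in D}\Big(\delta_i(f)+\sum_{t>s}a_{t-i}v_t\Big).\tag{2.4}$$

*Proof.* Write $f(Y)-V_0=\sum_t\big(V_t(Y_{\le t})-V_{t-1}(Y_{<t})\big)$. Given $Y_{<t}$, the $t$-th term has mean
$$\sum_z(q_t-p_t)(z\mid Y_{<t})\,V_t(Y_{<t}z).$$
Its absolute value is at most $v_t$ times the total variation distance between the two kernels. This proves (2.3).

For (2.4), let $Z$ be the continuation of $y$ under $p$. The sequence $xZ$ continues $x$ with kernels that are within total variation $\sum_{i\in D}a_{t-i}$ of those of $p$. The same telescoping, started at $s$, gives
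$$|\mathbb Ef(xZ)-V_s(x)|\le\sum_{t>s}\sum_{i\in D}a_{t-i}v_t.$$
Finally, $|f(xZ)-f(yZ)|\le\sum_{i\in D}\delta_i(f)$ and $\mathbb Ef(yZ)=V_s(y)$. ∎

**Lemma 2.3.** *Let $X,Y$ be random elements of $\mathcal X^T$, and let $e_1,\dots,e_T\ge0$. If $|\mathbb Ef(X)-\mathbb Ef(Y)|\le\sum_te_t\delta_t(f)$ for all $f$, then a single coupling satisfies $\mathbb P(X_t\ne Y_t)\le e_t$ for all $t$.*

*Proof.* Let $\lambda$ be a probability vector. A function that is 1-Lipschitz for the pseudometric $\sum_t\lambda_t\mathbf 1\{x_t\ne y_t\}$ has $\delta_t(f)\le\lambda_t$. Kantorovich duality therefore gives
$$\min_{\text{couplings}}\sum_t\lambda_t\big(\mathbb P(X_t\ne Y_t)-e_t\big)\le0.$$
Maximize over $\lambda$ and apply the minimax theorem. ∎

**Lemma 2.4.** *Let $p$ have profile $a$, and let $x,y\in\mathcal X^b$ agree outside a set $D$. The laws $P,P'$ of the next $m$ tokens after $x$ and after $y$ satisfy*
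$$\mathrm{KL}(P\|P')\le\sum_{t=b+1}^{b+m}\Big(\sum_{i\in D}a_{t-i}\Big)^2 .$$

*Proof.* If two distributions satisfy $|\log(\mu/\nu)|\le d$, then $|\mu-\nu|\le\tanh(d/2)(\mu+\nu)$ pointwise. Hence
$$\mathrm{KL}(\mu\|\nu)\le\sum(\mu-\nu)\log(\mu/\nu)\le2d\tanh(d/2)\le d^2.$$
Apply this to each term of the chain rule. Each term compares two contexts with the same continuation, so they differ only within $D$. ∎

### 2.2 Proof of Theorem 2.1

We begin by deriving a Volterra inequality for $v$. Let $x,y\in\mathcal X^s$ differ only at $s$. Couple their continuations $X,X'$ so that the set $D$ of disagreements in $[s,s+N)$ has $\mathbb E|D|\le K_N$. For each $r\in[s,s+N)$,
$$V_s(x)-V_s(y)=\mathbb E\big[V_r(X_{\le r})-V_r(X'_{\le r})\big].$$
This identity involves only the two marginals, so the coupling need not be causal.

Apply (2.4) at time $r$ and average over the $N$ values of $r$. The term $a_{t-i}v_t$ occurs only when $i\le r<t$, hence for at most $\min(N,t-i)$ values. With $\tilde a_j=a_j\min(1,j/N)$, we obtain
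$$v_s\le K_N\max_{s\le i<s+N}\Big(\delta_i(f)+\sum_{j\ge1}\tilde a_jv_{i+j}\Big).\tag{2.5}$$
The averaging has discounted the short lags, and $\sum_j\tilde a_j\le A\rho_N$.

We now compare $v$ with a weight. Put $h_N(k)=(N+k)^{-\alpha}$ and
$$w_s=\sum_{u\ge s}h_N(u-s)\,\delta_u(f).$$
For $s\le i<s+N$, the definition gives
$$\delta_i(f)\le(2N)^\alpha w_s,\qquad w_i\le2^\alpha w_s.\tag{2.6}$$
If $j\le(N+k)/2$, then $h_N(k-j)\le2^\alpha h_N(k)$. If $j>(N+k)/2$, then $\tilde a_j\le2^\alpha Ah_N(k)$. Since $\sum_{k\ge0}h_N(k)\le\rho_N$, it follows that
$$\sum_{j=1}^k\tilde a_jh_N(k-j)\le2^{\alpha+1}A\rho_N\,h_N(k),$$
and therefore
$$\sum_{j\ge1}\tilde a_jw_{i+j}\le2^{\alpha+1}A\rho_N\,w_i.\tag{2.7}$$

If $w_s=0$, then $f$ depends only on tokens before $s$, and $v_s=0$. There is thus a smallest finite $\Gamma\ge0$ such that $v_s\le\Gamma w_s$ for all $s$. By (2.5)–(2.7) and (2.1),
$$\Gamma\le K_N(2N)^\alpha+2^{2\alpha+1}A\rho_NK_N\,\Gamma\le N(2N)^\alpha+\Gamma/2 .$$
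Hence $\Gamma\le(2N)^{\alpha+1}$. Since $h_N\le h$, this proves (2.2). ∎

## 3 Error analysis above the threshold

**Assumption 1.** The model $p$ has a profile $a_j\le Aj^{-\alpha}$ with $\alpha\ge3/2$, and there is an integer $n\ge1$ such that $a_j\le j^{-3/2}/64$ for all $j\ge n$.

When $\alpha>3/2$, the second condition holds automatically with $n=\lceil(64A)^{1/(\alpha-3/2)}\rceil$. All constants in this section depend only on $A$, $\alpha$ and $n$.

For $\alpha\ge3/2$,
$$\rho_N\le\frac1N\sum_{j\le N}j^{-1/2}+\sum_{j>N}j^{-3/2}\le\frac4{\sqrt N}.\tag{3.1}$$
By Theorem 2.1, it is enough to prove $K_N=o(\sqrt N)$.

The reason for coupling in blocks is as follows. A discrepancy $d$ that persists for $m$ steps breaks a token-by-token coupling with probability up to order $md$. It breaks a maximal coupling of the whole block with probability at most $\sqrt m\,d$. The price is that a failure may spoil the entire block.

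**Proposition 3.1.** *Under Assumption 1, $K_N\lesssim N^{1/4}$.*

*Proof.* **Step 1: the coupling.** Start from two prefixes that differ only at their last position $s$. Regard $\{s\}$ as an initial failed block of length one. Extend both sequences block by block. Given the joint history, draw each block from a maximal coupling of its two conditional laws. This produces the correct marginals. A block *succeeds* if its two copies are identical, and *fails* otherwise.

After each failure, a new *run* begins with an *opening block* of length $n$. After each success comes a *continuation block*, whose length equals the total length of the current run. The lengths in a run are therefore $n,n,2n,4n,\dots$.

We consider the first $N$ blocks after $s$, which cover all the positions relevant to $K_N$. Define the following bounded random variables:

- $S$ is the sum of $|J|^{3/4}$ over the failed blocks $J$ among them, together with the initial block.
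- $S_c$ is the part of $S$ contributed by continuation blocks.
- $R$ is the number of opening blocks among them.

Then
$$S\le1+S_c+n^{3/4}R.\tag{3.2}$$

**Step 2: failure probabilities.** Since $\sum_ja_j\le3A$, the two laws of an opening block have likelihood ratio at least $e^{-3An}$. An opening block thus succeeds with conditional probability at least $e^{-3An}$.

Now let $I=(b,b+m]$ be a continuation block. It is preceded by $m\ge n$ agreeing tokens. Let $J$ be an earlier failed block, with last position $e_J$, and put $d=b-e_J\ge m$. For $t\in I$,
$$\sum_{i\in J}a_{t-i}\le\frac1{64}\sum_{j=d+1}^{d+|J|}j^{-3/2}\le\frac{g_{|J|}(d)}{64},\qquad g_\ell(d):=\min\big(2d^{-1/2},\,\ell d^{-3/2}\big).$$
Lemma 2.4 and Pinsker's inequality give
$$\mathbb P(I\text{ fails}\mid\text{history})\le\frac{\sqrt m}{64}\sum_{J\text{ failed before }I}g_{|J|}(b-e_J).\tag{3.3}$$
If we instead sum over all lags larger than $m$, the same argument gives
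$$\mathbb P(I\text{ fails}\mid\text{history})\le\frac{\sqrt m}{64}\sum_{j>m}j^{-3/2}\le\frac1{32}.\tag{3.4}$$

**Step 3: charging failures to earlier failures.** Fix a failed block $J$ of length $\ell$. For a later continuation block $(b,b+m]$, with $d=b-e_J\ge m$, the monotonicity of $g_\ell$ implies
$$m^{5/4}g_\ell(d)\le2^{5/4}\int_{d-m/2}^du^{1/4}g_\ell(u)\,du.$$
The interval $(b-m/2,b]$ lies in the immediately preceding block. The ranges of integration are therefore disjoint for different continuation blocks. Summing over those blocks gives at most
$$2^{5/4}\Big(\int_0^\ell2u^{-1/4}\,du+\int_\ell^\infty\ell u^{-5/4}\,du\Big)=2^{5/4}\cdot\frac{20}3\,\ell^{3/4}\le16\,\ell^{3/4}.$$
Multiply (3.3) by $m^{3/4}$, sum over the continuation blocks and take expectations. Exchanging the sums over $I$ and $J$ yields
$$\mathbb ES_c\le\tfrac14\,\mathbb ES.\tag{3.5}$$

**Step 4: counting runs.** Since $\frac{31}{32}\cdot2^{3/4}>1$, we can choose $k$, depending only on $A$ and $n$, such that
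$$e^{-3An}(31/32)^k\ge2^{-3k/4}.$$
Put $n_1=2^kn$. Call a run *long* if its first $k+1$ blocks succeed, whether or not they all lie among the first $N$. By Step 2, a run is long with probability at least $2^{-3k/4}$, given the history at its start.

Among the $R$ runs, each long run other than the last run ends in a failed continuation block of length at least $n_1$, and that block is counted in $S_c$. Therefore
$$2^{-3k/4}\,\mathbb ER\le1+n_1^{-3/4}\,\mathbb ES_c,$$
which is the same as $n^{3/4}\,\mathbb ER\le n_1^{3/4}+\mathbb ES_c$. Together with (3.2) and (3.5), this gives
$$\mathbb ES\le1+n_1^{3/4}+\tfrac12\,\mathbb ES.$$

Finally, a failed block of length $\ell$ contributes at most $\min(\ell,N)\le N^{1/4}\ell^{3/4}$ disagreements in $[s,s+N)$. Hence $K_N\le2\big(1+n_1^{3/4}\big)N^{1/4}$. ∎

**Theorem 3.2.** *Under Assumption 1, there is a constant $C$ with the following property. For every source $q$ and every $T$, some coupling of $X\sim p$ and $Y\sim q$ satisfies*
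$$\mathbb P(X_t\ne Y_t)\le C\sum_{s\le t}h(t-s)\,\varepsilon_s\qquad\text{for all }t\le T.$$
*In particular, $\sup_T\Lambda_T(p)\le C\|h\|_1$, and*
$$\frac{W_T(p,q)}T\lesssim\sqrt{\frac{\mathrm{KL}\big(\mathrm{Law}(Y_{\le T})\,\|\,\mathrm{Law}(X_{\le T})\big)}T}.$$

*Proof.* By (3.1) and Proposition 3.1, $\rho_NK_N\lesssim N^{-1/4}$. So (2.1) holds for some $N=N(A,\alpha,n)$, and (2.2) follows. Substituting (2.2) into (2.3) gives
$$|\mathbb Ef(Y)-\mathbb Ef(X)|\le C\sum_t\delta_t(f)\sum_{s\le t}h(t-s)\,\varepsilon_s,\qquad C=(2N)^{\alpha+1}.$$
Lemma 2.3 provides the coupling, and summing over $t$ bounds $\Lambda_T$. The last claim follows from Pinsker's inequality, Jensen's inequality and the chain rule. ∎

The quantity under the square root is the excess log-loss per token. No regularity of the source is required.

**Corollary 3.3 (Prompt forgetting).** *Under Assumption 1, let two prompts of length $s$ differ on a set $D$. For every $T$, their continuations can be coupled so that*
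$$\mathbb P(X_t\ne X'_t)\lesssim\sum_{i\in D}(t-i)^{-\alpha}\lesssim(t-s)^{1-\alpha},\qquad s<t\le T.$$

*Proof.* Let $f$ depend only on positions $s+1,\dots,T$. By (2.4), (2.2) and (1.1), its two means differ by at most a constant times $\sum_t\delta_t(f)\sum_{i\in D}(t-i)^{-\alpha}$. Apply Lemma 2.3. ∎

**Corollary 3.4 (Concentration).** *Under Assumption 1, for every $f$ and every $\lambda\in\mathbb R$,*
$$\log\mathbb E\,e^{\lambda(f(X)-\mathbb Ef(X))}\lesssim\lambda^2\sum_t\delta_t(f)^2.$$

*Proof.* Given the past, the $t$-th increment of the martingale $V_t(X_{\le t})$ lies in an interval of length $v_t$. Hoeffding's lemma bounds the left side by $\lambda^2\sum_tv_t^2/8$. Now use (2.2) and Young's convolution inequality. ∎

For a reference sequence $o$ and a window length $L\ge1$, let $p^{o,L}$ be the model that evaluates $p_t$ after replacing $x_i$ by $o_i$ for all $i<t-L$. It reads only the last $L$ generated tokens.

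**Corollary 3.5 (Sliding windows).** *Let $p$ have profile $Aj^{-\alpha}$ with $\alpha>3/2$. For every $o$ and $T$,*
$$W_T(p^{o,L},p)\lesssim TL^{1-\alpha}.$$
*If $o$ is drawn once from $p$, then*
$$\mathbb E_o\,W_T(p^{o,L},p)\lesssim TL^{1/2-\alpha}.$$

*Proof.* The model $p^{o,L}$ has the same profile as $p$. Apply Theorem 3.2 to it, with source $Y\sim p$. The first claim follows from $\varepsilon_t\le\sum_{j>L}a_j$.

For the second, note that $\varepsilon_t=0$ when $t\le L+1$. For larger $t$, put $U=Y_{<t-L}$, $U'=o_{<t-L}$ and $Z=(Y_{t-L},\dots,Y_t)$. Write $\log p_t(Y_t\mid Y_{<t})=\psi(U,Z)$, and define $\varphi(u,z)=\psi(u,z)-\mathbb E\psi(U,z)$. Since $\mathrm{TV}(\mu,\nu)\le\mathbb E_\mu|\log(\mu/\nu)|$,
$$\mathbb E_o\,\varepsilon_t\le\mathbb E|\varphi(U,Z)|+\mathbb E|\varphi(U',Z)|.$$

Let $\sigma=L^{1/2-\alpha}$. For each fixed $z$, we have $\sum_i\delta_i(\psi(\cdot,z))^2\le\sum_{j>L}a_j^2\lesssim\sigma^2$. As $U'$ is an independent copy of $U$, Corollary 3.4 gives
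$$\mathbb E\,e^{|\varphi(U',Z)|/\sigma}\lesssim1.$$
The second term is thus $O(\sigma)$. For the first, we decouple through mutual information, as in [24]. The Donsker–Varadhan inequality gives
$$\mathbb E|\varphi(U,Z)|/\sigma\le I(U;Z)+\log\mathbb E\,e^{|\varphi(U',Z)|/\sigma}.$$
By convexity of relative entropy and Lemma 2.4, $I(U;Z)\le\sum_{k\ge1}\big(\sum_{j\ge k}a_j\big)^2$. This sum is finite because $\alpha>3/2$. Hence $\mathbb E_o\,\varepsilon_t\lesssim\sigma$. ∎

**Remark 3.6.** Our constants grow very quickly with $A$, and at least exponential growth is unavoidable. A binary Markov chain that switches with probability $1/(1+e^A)$ has $a_1=A$, and its amplification factor reaches order $e^A$.

## 4 Error analysis below the threshold

**Theorem 4.1.** *Let $1<\alpha<3/2$. There are constants $A,c>0$ and a model $p$ on $\{-1,1\}$, with profile $Aj^{-\alpha}$ and all conditional probabilities in $[1/4,3/4]$, such that:*

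1. *$\Lambda_T(p)\ge cT$ for all $T\ge1$.*
2. *For every $\varepsilon>0$, some source $q$ with the same profile satisfies*
$$\sup_{t,x}\mathrm{TV}\big(p_t(\cdot\mid x),q_t(\cdot\mid x)\big)\le\varepsilon,\qquad\liminf_{T\to\infty}\frac{W_T(p,q)}T\ge c.$$

The same model serves for $\alpha\le1$.

The idea is that $\ell$ tokens at lag about $\ell$ can jointly produce a bias of order $\ell^{1-\alpha}$. When $\alpha<3/2$, this exceeds the noise level $\ell^{-1/2}$ of $\ell$ samples, so it is statistically detectable. The difficulty is to carry out the detection without making any token too influential. We do so recursively.

We specify each token by its conditional mean, which always lies in $[-1/2,1/2]$. In this range, changing the mean by $d$ changes the log-probabilities by at most $2d$.

### 4.1 An amplifier with small influences

Fix an odd multiple $B$ of $3$ with $B^{3/2-\alpha}\ge63\cdot4^\alpha$. Then $B\ge252^2$, and
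$$\gamma:=\frac{21}{\sqrt B}<1,\qquad\kappa:=\frac{3\gamma}B\le(4B)^{-\alpha}.\tag{4.1}$$

For odd $m$, let $\mathrm{Maj}_m:[-1,1]^m\to[-1,1]$ be the expected majority of independent signs with the given means. It is odd, multilinear and 1-Lipschitz in each variable. Put
$$\theta(u)=\mathrm{Maj}_3(u,u,u)=\frac{3u-u^3}2,\qquad\mu(u)=\mathrm{Maj}_B(u,\dots,u).$$
The function $\theta$ maps $[-\frac12,\frac12]$ onto $[-\frac{11}{16},\frac{11}{16}]$, and its inverse there is 1-Lipschitz.

Hoeffding's inequality gives $\mu(2/\sqrt B)\ge1-2e^{-2}>8/11$. For $|u|\le2/\sqrt B$,
$$\mu'(u)=B\binom{B-1}{(B-1)/2}2^{1-B}(1-u^2)^{(B-1)/2}\ge\sqrt{\frac B2}\Big(1-\frac4B\Big)^{B/2}\ge\frac1{10}\sqrt{\frac B2}.$$
It follows that
$$G(u):=\mu^{-1}(16u/11)$$
is an odd, $\gamma$-Lipschitz map of $[-\frac12,\frac12]$ into itself.

A *cell* is a block of tokens with an input $u\in[-\frac12,\frac12]$ and an output $Z\in[-1,1]$. A level-0 cell is a single token of mean $u$, and its output is that token. A level-$(k+1)$ cell consists of $2B$ consecutive level-$k$ cells:

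- First come $B$ *reading cells*, each with input $G(u)$. Denote their outputs by $Z_1,\dots,Z_B$.
- Then come $B$ *writing cells*, each with input
$$u'=\theta^{-1}\Big(\tfrac{11}{16}\,\mathrm{Maj}_B(Z_1,\dots,Z_B)\Big).$$

To form the output, split the outputs of the writing cells into $B/3$ triples, apply $\mathrm{Maj}_3$ to each triple and average. A level-$k$ cell has $(2B)^k$ tokens, and its output is a function of those tokens alone.

**Lemma 4.2.** *A level-$k$ cell has the following properties.*

1. *Its output has mean $u$.*
2. *Flipping one token changes its output by at most $2(3/B)^k$.*
3. *With the earlier tokens of the cell fixed, the conditional mean of each token is $\gamma^k$-Lipschitz in $u$.*
4. *With $u$ fixed, flipping a token changes the conditional mean of the token $j$ places later in the cell by at most $2\kappa^i$, for some $i\ge0$ with $j\le(2B)^{i+1}$.*

*Proof.* The first three claims hold at level 0, and we argue by induction.

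Given the reading cells, the writing cells are independent and their outputs have mean $u'$. The output of the whole cell therefore has conditional mean $\theta(u')=\frac{11}{16}\mathrm{Maj}_B(Z_1,\dots,Z_B)$. The $Z_i$ are independent with mean $G(u)$, so multilinearity gives $\mathbb EZ=\frac{11}{16}\mu(G(u))=u$. This proves (1).

The output is $(3/B)$-Lipschitz in the output of each writing cell and involves no other tokens, which proves (2). With the tokens fixed, $u$ enters only through the input $G(u)$ of the reading cells, which proves (3).

For (4), take the smallest subcell containing both tokens, and let its level be $i+1$. Then $j\le(2B)^{i+1}$. The input of this subcell is determined by $u$ and by tokens preceding the subcell, so the flip does not change it. The flip matters only if it lies in a reading cell and the later token lies in a writing cell. In that case, $u'$ changes by at most $2(3/B)^i$ by (2). By (3), the conditional mean changes by at most $2(3/B)^i\gamma^i=2\kappa^i$. ∎

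### 4.2 Proof of Theorem 4.1

**The model.** A level-$k$ *register* consists of $128(k+1)$ consecutive level-$k$ cells with a common input. Its *value* is four times the average of their outputs, clipped to $[-1,1]$. By Lemma 4.2(2), flipping one token changes the value by at most $(3/B)^k$. If the input is $1/2$, then Lemma 4.2(1) and Hoeffding's inequality give
$$\mathbb P(\text{value}\ne1\mid\text{earlier tokens})\le e^{-4(k+1)}.\tag{4.2}$$

We arrange registers into *segments*. The segment $\mathcal S_0$ is one level-0 register. The segment $\mathcal S_k$ is a level-$k$ register followed by $4B$ copies of $\mathcal S_{k-1}$. The first register of a segment is its *head*, and the head of $\mathcal S_k$ is the *parent* of the heads of these copies. The length of $\mathcal S_k$ is
$$128(4B)^k\sum_{i=0}^k(i+1)2^{-i}\le512(4B)^k.$$
Exactly $128(4B)^k$ of its positions belong to level-0 registers. We call these positions *leaves*.

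The model $p$ generates the concatenation $\mathcal S_0\mathcal S_1\mathcal S_2\cdots$. Let $H_k$ be the head of $\mathcal S_k$ in this concatenation, and make $H_{k-1}$ the parent of $H_k$. The register $H_0$ has input $0$. Every other register has as input half the value of its parent. All the maps involved are odd, so
$$\mathbb EX_t=0\qquad\text{for all }t.\tag{4.3}$$

**The influence profile.** The conditional mean of a token in a level-$k$ register depends only on its own cell and on the parent register. The parent has level $k-1$ or $k+1$, and lies within distance $512(4B)^{k+1}$. By Lemma 4.2(3), a flip in the parent changes the mean by at most $\gamma^k(3/B)^{k-1}\le B\kappa^k$. Flips within the cell are covered by Lemma 4.2(4).

In either case, a flip at lag $j$ changes the mean by at most $B\kappa^i$, for some $i$ with $j\le2048B(4B)^i$. By (4.1),
$$B\kappa^i\le B(4B)^{-\alpha i}\le B(2048B)^\alpha j^{-\alpha}.$$
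Changing tokens one at a time, we conclude that $p$ has profile $Aj^{-\alpha}$ with $A=2B(2048B)^\alpha$.

**The sources.** Let $q^{(k)}$ be the same model, except that $H_k$ has the constant input $1/2$. It has the same profile. Its kernels agree with those of $p$ outside $H_k$. Inside $H_k$, they differ by at most $\gamma^k/2$ in total variation, by Lemma 4.2(3).

Let $Y\sim q^{(k)}$, and let $t$ be a leaf in or after $H_k$. The chain of registers from $H_k$ to this leaf contains at most two registers of each level. Apply (4.2) to the first register in the chain whose value is not $1$. The leaf has input $1/2$ except with probability at most
$$2\sum_{i\ge0}e^{-4(i+1)}<\frac1{25}.$$
Hence $\mathbb EY_t\ge2/5$. In view of (4.3), every coupling has $\mathbb P(X_t\ne Y_t)\ge1/5$.

At least $T/(32B)$ of the first $T$ positions are leaves. This is clear for $T\le128$. For larger $T$, let $\mathcal S_r$ be the last completed segment of the concatenation. It contains $128(4B)^r$ leaves, while $T\le1024(4B)^{r+1}$.

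For $k=0$, we obtain $W_T(p,q^{(0)})\ge T/(160B)$ and $\sum_t\varepsilon_t\le64$. This proves the first claim with $c=1/(10240B)$. For every $k$, only finitely many leaves precede $H_k$, so
$$\liminf_{T\to\infty}\frac{W_T(p,q^{(k)})}T\ge\frac1{160B}.$$
Choosing $k$ with $\gamma^k\le\varepsilon$ proves the second claim. ∎

## 5 Examples

### 5.1 Transformers with a logarithmic distance bias

Consider a causal attention layer with positional bias $-\alpha\log(1+t-i)$, of the kind introduced in [7]:
$$z'_t=\Phi_t\Big(z_t,\ \sum_{i\le t}\pi_{ti}\,\nu(z_i)\Big),\qquad\pi_{ti}\propto h(t-i)\,e^{s_{ti}(z_t,z_i)},\qquad\sum_{i\le t}\pi_{ti}=1.$$
Suppose that $\alpha>1$, that $|s_{ti}|\le b$, that the value map $\nu$ is bounded, and that $s_{ti}$, $\nu$ and $\Phi_t$ are uniformly Lipschitz.

The term $i=t$ in the normalization gives $\pi_{ti}\le e^{2b}h(t-i)$. The derivative of the attention output with respect to the score $s_{ti}$ is $\pi_{ti}$ times a bounded vector. Interpolating the scores and values between two inputs therefore gives
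$$|\Delta z'_t|\le C\sum_{i\le t}h(t-i)\,|\Delta z_i|.$$
By (1.1), this form is preserved when layers are composed.

A network of any fixed depth, with bounded embeddings, Lipschitz logits and softmax sampling, thus has profile $Aj^{-\alpha}$ for some $A$. If the bias exponent exceeds $3/2$ in every layer, all the results of Section 3 apply, with no smallness condition on the weights.

### 5.2 Optimality of the decay rates

Take tokens in $\{-1,1\}$ with
$$\mathbb E[X_t\mid X_{<t}]=\beta\sum_{i<t}(t-i)^{-\alpha}X_i,\qquad0<\beta\le\frac1{2\|h\|_1}.$$
This model has profile $4\beta j^{-\alpha}$, and its means obey a linear recursion with nonnegative coefficients.

Suppose that two prompts differ on $D$, with the first equal to $+1$ there. The means at a later time $t$ differ by at least $2\beta\sum_{i\in D}(t-i)^{-\alpha}$. Every coupling then has
$$\mathbb P(X_t\ne X'_t)\ge\beta\sum_{i\in D}(t-i)^{-\alpha},$$
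which matches Corollary 3.3.

Similarly, padding with $o=(1,1,\dots)$ raises the mean at time $t$ from zero to at least $\beta\sum_{L<j<t}j^{-\alpha}$. For $T\ge4L$, the rollout error per token is therefore of order $L^{1-\alpha}$. The factor $\sqrt L$ between the two bounds of Corollary 3.5 is thus a real effect of the padding.

## 6 Conclusion

Among power-law influence profiles of unrestricted amplitude, the exponent $3/2$ separates bounded from linear error amplification. Above it, the effect of a mistake decays at the same rate as the direct influence of a token, however strong the short-range feedback. Below it, arbitrarily small next-token errors can change a constant fraction of the output.

Two cases remain open. At $\alpha=3/2$ itself, our upper bound needs a small asymptotic constant. Also, the counterexample uses absolute positions, so we do not know whether translation-invariant models remain stable for some smaller exponents.

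## References

1. J. Appleby and D. Reynolds. Subexponential solutions of linear integro-differential equations and transient renewal equations. *Proc. Roy. Soc. Edinburgh Sect. A*, 2002.
2. N. Berger, D. Conache, A. Johansson and A. Öberg. Doeblin measures: uniqueness and mixing properties. arXiv preprint, 2023.
3. N. Berger, C. Hoffman and V. Sidoravicius. Non-uniqueness for specifications in $\ell^{2+\epsilon}$. *Ergodic Theory Dynam. Systems*, 2018.
4. M. Bramson and S. Kalikow. Nonuniqueness in $g$-functions. *Israel J. Math.*, 1993.
5. X. Bressaud, R. Fernández and A. Galves. Speed of $\bar d$-convergence for Markov approximations of chains with complete connections: a coupling approach. *Stochastic Process. Appl.*, 1999.
6. J.-R. Chazottes, S. Gallo and D. Y. Takahashi. Gaussian concentration bounds for stochastic chains of unbounded memory. *Ann. Appl. Probab.*, 2023.
7. T.-C. Chi, T.-H. Fan, P. Ramadge and A. Rudnicky. KERPLE: Kernelized relative positional embedding for length extrapolation. *NeurIPS*, 2022.
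8. B. S. Cirel'son. Reliable storage of information in a system of locally interacting unreliable elements. *Lecture Notes in Math.* 653, 1978.
9. R. Dobrushin and S. Shlosman. Constructive criterion for the uniqueness of Gibbs field. In *Statistical Physics and Dynamical Systems*, 1985.
10. R. Fernández and G. Maillard. Chains with complete connections: general theory, uniqueness, loss of memory and mixing properties. *J. Stat. Phys.*, 2005.
11. D. Foster, A. Block and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.
12. C. Gallesco and D. Y. Takahashi. Mixing rates for potentials of non-summable variations. *Ergodic Theory Dynam. Systems*, 2022.
13. P. Hulse. An example of non-unique $g$-measures. *Ergodic Theory Dynam. Systems*, 2006.
14. A. Johansson and A. Öberg. Square summability of variations of $g$-functions and uniqueness of $g$-measures. *Math. Res. Lett.*, 2003.
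15. A. Johansson, A. Öberg and M. Pollicott. Unique Bernoulli $g$-measures. *J. Eur. Math. Soc.*, 2012.
16. S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
17. Q. Lang and J. Lu. Error analysis of generalized Langevin equations with approximated memory kernels. arXiv:2512.10256, 2025.
18. J. Miller and M. Hardt. Stable recurrent models. *ICLR*, 2019.
19. S. Ross and J. A. Bagnell. Efficient reductions for imitation learning. *AISTATS*, 2010.
20. S. Ross, G. Gordon and J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.
21. V. Sharan, S. Kakade, P. Liang and G. Valiant. Prediction with a short memory. *STOC*, 2018.
22. Y. Song. The cost of long memory: state, context, and stability complexity in sequence models. arXiv:2610.08816, 2026.
23. J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, 1956.
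24. A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.
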